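# A Short Convergence Proof for Cui's Nonmonotone Adaptive Conic Trust Region Method

Claude

*Autonomous unpublished manuscript*

We give a short proof that Cui's nonmonotone adaptive conic trust region method either stops at a stationary point or drives a subsequence of gradients to zero. We assume a continuously differentiable objective with a bounded initial level set, bounded model matrices and horizontal vectors, and trial steps that satisfy a Cauchy decrease condition. One standard estimate, proved here in full, and one comparison of upper limits replace the five lemmas of the original analysis. We also recover the superlinear rate when the iterates converge to a point with nonsingular Hessian and satisfy the Dennis–Moré condition.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. The problem to be solved is

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

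At an iterate $x_k$ we write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. All norms are Euclidean.

A trust region method minimizes a model of $f$ in a ball of radius $\Delta_k$ and shrinks the ball when the step is poor. Its convergence theory goes back to Powell [1]; see also [2]. Davidon [3] introduced conic models. Grippo et al. [4] allowed $f$ to increase by comparing each trial value with the largest of several recent values. Ulbrich [5] and Yu and Pu [6] used a weighted mean of those values.

Cui [7] combined a conic model, the weighted mean, and an adaptive radius. The main theorem [7, Theorem 11] states that the method either terminates or satisfies

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{2}$$

The closest earlier proofs handle the lack of monotonicity in one of two ways.

The first is to show that the predicted reductions tend to zero along the whole sequence. Cui does this by an induction on weighted double sums [7, Lemma 9], which requires a positive lower bound on the weights. For a related quadratic method, Ahookhosh and Ghaderi [8] show that the maxima of recent function values converge. They then show, assuming $\|x_{k+1}-x_k\|=O(\|g_k\|)$, that $f_k$ has the same limit.

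The second way is shorter. One passes to the limit only along the indices that attain those maxima, as Kamandi and Amini do [9, Theorem 3.7]. This requires a lower bound on the radius at those indices. A lower bound on the radius is also the basis of the monotone framework of Rieussec and Bastin [10]. In Cui's method, however, one iteration with a nearly flat model can make the next radius arbitrarily small (Section 5).

Our proof takes neither route. Suppose that the gradients stay away from zero. Then a step with a large radius ends a fixed amount below the reference value, and a step with a small radius does not increase $f$. Infinitely many large radii would therefore push $\limsup f_k$ below itself, and the radius rule does produce infinitely many. The argument needs no summation, no monotone auxiliary sequence, and no uniform lower bound on the radius.

The local estimates we use (Lemma 5) are standard; see [2, Chapter 6] and, for conic models, [11]. In particular, it is well known that small steps pass the monotone test, and this is used in [7–9]. Our reason why the radii cannot tend to zero adapts the end of Cui's proof. What we add is the use of the monotonicity of small steps to replace the analysis of the nonmonotone sequence. We have not seen this elsewhere.

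Section 2 recalls the method. Sections 3 and 4 prove global and superlinear convergence, Section 5 gives the example just mentioned, and Section 6 concludes.

## 2. Algorithm Description

Given a symmetric matrix $B_k$, a horizontal vector $\alpha_k$, and a radius $\Delta>0$, the subproblem is

$$\min\ \varphi_k(s)=\frac{g_k^Ts}{1-\alpha_k^Ts}+\frac{s^TB_ks}{2(1-\alpha_k^Ts)^2}
\quad\text{s.t.}\quad 1-\alpha_k^Ts>0,\quad \|s\|\le\Delta. \tag{3}$$

We write $\mathrm{Pred}_k(s)=-\varphi_k(s)$ for the predicted reduction.

The radius contains a scale factor $\gamma_k$. Here $\gamma_0=1$ and, for $k\ge1$,

$$\gamma_k=\frac1{q_k+i_k},\qquad q_k=\frac{s_{k-1}^TB_ks_{k-1}}{\|s_{k-1}\|^2}, \tag{4}$$

where $s_{k-1}=x_k-x_{k-1}$ and $i_k$ is the least nonnegative integer with $q_k+i_k>0$.

Trial values are compared with the reference value

$$M_k=\max\Big\{f_k,\ \sum_{j=0}^{m(k)-1}\lambda_{kj}f_{k-j}\Big\},\qquad m(k)=\min\{k+1,m\}, \tag{5}$$

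where the weights $\lambda_{kj}$ are nonnegative and sum to one. We use only the consequence

$$f_k\le M_k\le\max_{0\le j<m(k)}f_{k-j}. \tag{6}$$

**Algorithm 1** (Cui [7], with zero tolerance).

*Step 0.* Choose $x_0$, $\alpha_0$, $B_0$, a multiplier $\mu>0$, an integer $m\ge1$, and constants $0<\eta_0<\eta_1<1$ and $0<c_0<1<c_1$. Put $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Put $\Delta=\mu\gamma_k\|g_k\|$ and compute an approximate solution $s$ of (3).

*Step 3.* Put $r=(M_k-f(x_k+s))/\mathrm{Pred}_k(s)$.

*Step 4.* If $r<\eta_0$, reject $s$, replace $\mu$ by $c_0\mu$, and return to Step 2.

*Step 5.* Accept $s$. Record the current $s,\Delta,\mu,r$ as $s_k,\Delta_k,\mu_k,r_k$, and put $x_{k+1}=x_k+s_k$. Form a convex combination $\hat r_k$ of recent ratios $r_k,r_{k-1},\dots$. If $\hat r_k\ge\eta_1$, replace $\mu$ by $c_1\mu$.

*Step 6.* Choose $\alpha_{k+1}$ and $B_{k+1}$, increase $k$ by one, and return to Step 1.

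*Remark 2.* Only a rejection lowers $\mu$. Thus $\mu_k\ge\mu_{k-1}$ whenever iteration $k$ accepts its first trial step.

*Remark 3.* The term "approximate solution" is not defined in [7]. We allow both of its usual meanings. Fix $\kappa\in(0,1]$ and put $u_k=-g_k/\|g_k\|$. The first meaning is that $s$ achieves a fraction of the Cauchy decrease:

$$\mathrm{Pred}_k(s)\ge\kappa\,\mathrm{Pred}_k(tu_k)\quad\text{for all } t\ge0\text{ with }tu_k\text{ feasible in (3)}. \tag{7}$$

Exact solutions and Cauchy points satisfy (7). The second meaning is

$$\mathrm{Pred}_k(s)\ge\kappa\|g_k\|\min\{\Delta,\ \|g_k\|/\|B_k\|\}, \tag{8}$$

where the quotient is $+\infty$ if $B_k=0$. This is the property of the steps on which [7] relies. We admit it so that every step covered there is covered here, but we do not use it for steps that satisfy (7).

## 3. Convergence Analysis

We work under the following hypotheses.

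**Assumption 4.**

(i) The level set $L=\{x: f(x)\le f_0\}$ is bounded, and hence compact.

(ii) There is $b\ge1$ with $\|B_k\|\le b$ and $\|\alpha_k\|\le b$ for all $k$.

(iii) Step 2 always returns a feasible point of (3) that satisfies (7) or (8).

Cui also assumes that $f$ is twice continuously differentiable on $L$, that the weights are bounded away from zero, and that $\|\alpha_k\|\Delta\le\sigma<1$. The last condition ensures that (3) has a minimizer, so that a step as in (iii) exists. None of these conditions enters our proof.

Since $\varphi_k(tu_k)=-t\|g_k\|+O(t^2)$, each of (7) and (8) gives $\mathrm{Pred}_k(s)>0$. Hence accepted steps are nonzero and satisfy $f_{k+1}<M_k$. By (6) and induction, all iterates lie in $L$.

In (4), the denominator $q_k+i_k$ is at most $b$ if $i_k=0$ and at most $1$ otherwise. Therefore

$$\Delta_k\ge\mu_k\|g_k\|/b. \tag{9}$$

**Lemma 5.** *Under Assumption 4, for each $\varepsilon>0$ there are $c,\delta>0$ such that every trial step $s$, computed with radius $\Delta$ at an iterate with $\|g_k\|\ge\varepsilon$, has the following properties:*

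(a) $\mathrm{Pred}_k(s)\ge c\min\{\Delta,\delta\}$;

(b) *if $\Delta\le\delta$, then $s$ is accepted and $f(x_k+s)\le f_k$.*

*Proof.* Put $c=\kappa\varepsilon/2$ and $\theta=(1-\eta_0)c/2$. Choose $0<\delta\le\min\{\varepsilon,1/2\}/b$ so small that, for all $k$ and all $\|d\|\le\delta$,

$$|f(x_k+d)-f_k-g_k^Td|\le\theta\|d\|,\qquad |\varphi_k(d)-g_k^Td|\le\theta\|d\|. \tag{10}$$

The first bound can be met by the mean value theorem, because $\nabla f$ is uniformly continuous on a compact neighborhood of $L$. The second can be met because $1-\alpha_k^Td\ge1/2$, so that

$$|\varphi_k(d)-g_k^Td|=\left|\frac{(g_k^Td)(\alpha_k^Td)}{1-\alpha_k^Td}+\frac{d^TB_kd}{2(1-\alpha_k^Td)^2}\right|\le 2b\Big(\max_L\|\nabla f\|+1\Big)\|d\|^2.$$

(a) Let $t=\min\{\Delta,\delta\}$. Then $tu_k$ is feasible, and (10) gives $\mathrm{Pred}_k(tu_k)\ge(\varepsilon-\theta)t\ge\varepsilon t/2$. Thus (7) implies (a). So does (8), since $\|g_k\|/\|B_k\|\ge\delta$.

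(b) If $\Delta\le\delta$, then (10) and (a) give

$$f_k-f(x_k+s)\ge \mathrm{Pred}_k(s)-(1-\eta_0)c\Delta\ge\eta_0\mathrm{Pred}_k(s)>0.$$

As $M_k\ge f_k$, the step is accepted. $\square$

**Theorem 6.** *Under Assumption 4, each iteration of Algorithm 1 rejects only finitely many steps. The algorithm either stops at a stationary point or produces an infinite sequence with $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Each rejection multiplies the radius by $c_0$, so the first claim follows from Lemma 5(b) with $\varepsilon=\|g_k\|$. If the second claim fails, the sequence is infinite and $\|g_k\|\ge\varepsilon$ for some $\varepsilon>0$ and all $k$. Take $c$ and $\delta$ from Lemma 5.

The radii $\Delta_k$ do not tend to zero. Indeed, an iteration with a rejection has $\Delta_k>c_0\delta$, because its last rejected radius $\Delta_k/c_0$ exceeds $\delta$. If only finitely many iterations have a rejection, then $\mu_k$ is eventually nondecreasing, and (9) keeps $\Delta_k$ away from zero.

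Hence, for some $\rho\in(0,\delta]$, the set $K=\{k:\Delta_k\ge\rho\}$ is infinite. The acceptance test and Lemma 5 give

$$f_{k+1}\le M_k-\eta_0c\rho\quad(k\in K),\qquad\qquad f_{k+1}\le f_k\quad(k\notin K). \tag{11}$$

For $k\ge\min K$, let $j(k)$ be the largest element of $K$ not exceeding $k$. Then $j(k)\to\infty$, and (11) yields

$$f_{k+1}\le f_{j(k)+1}\le M_{j(k)}-\eta_0c\rho. \tag{12}$$

The number $\ell=\limsup f_k$ is finite because the iterates lie in $L$, and $\limsup M_k\le\ell$ by (6). Taking upper limits in (12) gives $\ell\le\ell-\eta_0c\rho$, a contradiction. $\square$

*Remark 7.* The proof applies unchanged to any reference values satisfying (6) with $1\le m(k)\le k+1$ and $k-m(k)\to\infty$. It therefore covers the maximum rule of [4], and it allows unbounded memory.

## 4. Superlinear Convergence

For completeness we also prove the local result [7, Theorem 12]. The argument is the classical one of Dennis and Moré [12]. It needs neither a positive definite nor a Lipschitz continuous Hessian.

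**Theorem 8.** *Under Assumption 4, let Algorithm 1 produce an infinite sequence with $x_k\to x^*$. Let $\nabla f$ be differentiable at $x^*$ with nonsingular derivative $H$, and assume that*

$$\|g_k+Hs_k\|=o(\|s_k\|). \tag{13}$$

*Then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*Proof.* Put $e_k=x_k-x^*$. Theorem 6 gives $\nabla f(x^*)=0$, so $\|g_k-He_k\|=o(\|e_k\|)$. Moreover,

$$e_{k+1}=H^{-1}\big[(g_k+Hs_k)-(g_k-He_k)\big].$$

By (13) and $\|s_k\|\le\|e_k\|+\|e_{k+1}\|$, there are $\tau_k\to0$ with $\|e_{k+1}\|\le\tau_k(\|e_k\|+\|e_{k+1}\|)$. Hence $\|e_{k+1}\|\le\tau_k(1-\tau_k)^{-1}\|e_k\|$ for large $k$. $\square$

## 5. A Numerical Example

This example plays no part in the proofs. It shows that the usual lower bound on the radius is not available for Algorithm 1.

Take $f(x)=x^2/2$ on $\mathbb R$, with $x_0=1$, $m=1$, $\alpha_k=0$, $\eta_0=1/2$, $c_0=1/4$, $c_1=2$, and initial multiplier $\mu=1/2$. For an integer $N\ge1$, let $B_1=2\cdot4^{-N}$ and let $B_k=1$ for $k\ne1$. Solve every subproblem exactly. Assumption 4 then holds with $b=\kappa=1$ for every $N$.

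Iteration 0 accepts the step $-1/2$ with ratio $1$, so $x_1=1/2$ and $\mu$ becomes $1$. Iteration 1 starts with radius $4^{N-1}$, and each of its trial steps is $s=-\Delta$. The $N$ radii $4^{N-1},\dots,1$ give no decrease and are rejected. The radius $1/4$ gives a ratio of at least $3/4$ and is accepted. Thus $x_2=1/4$ and $\mu_1=4^{-N}$, and

$$\Delta_2\le\tfrac12\,4^{-N},\qquad \min_{j\le2}|g_j|=\tfrac14.$$

Since $N$ is arbitrary, no inequality $\Delta_k\ge C\min_{j\le k}\|g_j\|$ holds with a constant $C>0$ that depends only on $f$, $x_0$, $b$, $\kappa$, and the scalar parameters of the algorithm.

## 6. Conclusions

Under Assumption 4, Cui's global convergence theorem follows from three facts that hold whenever the gradients stay away from zero. Steps with small radius do not increase $f$. Steps with large radius end a fixed amount below the reference value. Large radii occur infinitely often. Together these facts contradict $\limsup M_k\le\limsup f_k$. The weights in the reference value, the averaged ratio $\hat r_k$, and the second derivatives of $f$ play no role in this argument.
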